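# A Harnack inequality along minimizers and the Lavrentiev phenomenon for singular potentials

Claude

*Autonomous unpublished manuscript*

**MSC:** 49N60, 49J45, 49K05, 31B15

**Keywords:** Regularity of minimizers; Lavrentiev phenomenon; Du Bois-Reymond condition; Extended valued Lagrangian; Riesz potential; Averaged variations

## Abstract

The classical criteria for the Lipschitz regularity of minimizers and for the absence of the Lavrentiev phenomenon require some local boundedness of the Lagrangian. We study Lagrangians $L(v)+V(y)$ for which this may fail on every open set. Here $L$ is strictly convex, with $p$-growth and a Hölder continuous gradient, and $V(y)=\int|y-x|^{-\alpha}\,d\mu(x)$ is the potential of an arbitrary positive measure on $\mathbb R^n$. For $0<\alpha<n-1$ we prove that, along every minimizer of the fixed endpoints problem, $V$ is finite at interior times. Up to the Du Bois-Reymond constant, it is comparable there with its means on balls centered at the endpoints. As a consequence, a minimizer is Lipschitz if and only if $V$ is finite at the two endpoints. The restriction $\alpha<n-1$ is sharp. In the same range, minimizers are $C^1$ in the interior even if $\mu$ depends on time in a merely measurable way. Finally, for all $0<\alpha<n$ and all Borel Lagrangians comparable with $|v|^p+V$, an integral test characterizes the endpoints for which the Lavrentiev phenomenon occurs.

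## 1. Introduction

The basic problem of the Calculus of Variations asks to minimize

$$F(y)=\int_a^b\Lambda(s,y(s),y'(s))\,ds$$

among the absolutely continuous arcs that join two given points $y_a,y_b\in\mathbb R^n$. One would like to know whether the minimizers are Lipschitz and, failing that, whether Lipschitz arcs at least approach the infimum. When they do not, the *Lavrentiev phenomenon* is said to occur. Both properties may fail for polynomial Lagrangians [1]. For autonomous, locally bounded Lagrangians, positive results go back to [2–4] for regularity (under superlinear growth) and to [5] for approximation. Nonautonomous and extended valued versions are given in [6–8].

These results rest on reparametrizations of time. Their effect on the energy is measured by the Du Bois-Reymond (DBR) type subgradient, which equals $\Lambda-v\cdot\nabla_v\Lambda$ in the smooth case. Bettiol, De Marco and Mariconda [9] single out the bounds on this subgradient that the method needs. They derive the upper bound from a weak hypothesis: inside its effective domain, $\Lambda$ is bounded when $y$ ranges in a compact set and $v$ in a set that encloses the origin. Without some hypothesis of this kind the Lavrentiev phenomenon may occur in the autonomous case as well [10].

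This leaves out the oldest extended valued Lagrangians, those of a particle attracted by masses. Kepler's Lagrangian does appear in [9, Example 5.8], but its center is removed by a state constraint. If $\Lambda=\frac12|v|^2+V(y)$, the DBR type subgradient is $V(y)-\frac12|v|^2$, and it is constant along a minimizer. Hence the minimizer is Lipschitz exactly when $V$ is bounded on its image. Reparametrizations do not change the image, so they cannot decide whether this is the case.

The aim of this paper is to settle both questions for

$$\Lambda(y,v)=L(v)+V(y),\qquad V(y)=\int_{\mathbb R^n}\frac{d\mu(x)}{|y-x|^{\alpha}},\tag{1.1}$$

where $L$ satisfies (A1) below, for instance $L(v)=|v|^p/p$ with $p>1$, and $\mu$ is an *arbitrary* positive Radon measure. Such a potential may be infinite on a dense set. Let $M(y,r)$ be the mean of $V$ on the ball of center $y$ and radius $r$.

Our main result (Theorem 4.2) holds for $0<\alpha<n-1$. It states that a minimizer $y_*$ with DBR constant $P$ satisfies, at every interior time,

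$$c\,\Phi(y_*(s))\le V(y_*(s))\le C\big(\Phi(y_*(s))+|P|\big),\tag{1.2}$$

where $\Phi(y)=M(y_a,|y-y_a|)+M(y_b,|y-y_b|)$. The constants do not depend on $\mu$, on the endpoints or on the interval. The mean of $V$ on a ball is comparable with its infimum there, so (1.2) is an inequality of Harnack type. It is false at general points of $\mathbb R^n$, and holds along $y_*$ because of minimality. It implies

$$\sup_{a<s<b}\Lambda(y_*(s),y_*'(s))\simeq V(y_a)+V(y_b)+\frac{|y_b-y_a|^p}{(b-a)^p}.$$

Thus the usual boundedness hypothesis reduces to the finiteness of $V$ at two points, which is also necessary for $y_*$ to be Lipschitz. For every $\alpha\in[n-1,n[$ with $\alpha>0$, these conclusions fail for some $\mu$.

We also locate the Lavrentiev phenomenon. Put $m(r)=M(y_a,r)+M(y_b,r)$, let $p\le q<\infty$, and suppose that the infimum of $F$ is finite. For (1.1) we obtain the following equivalences.

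| Property | Holds if and only if | Range |
|---|---|---|
| The minimizers are Lipschitz | $V(y_a)+V(y_b)<\infty$ | $0<\alpha<n-1$ |
| The minimizers belong to $W^{1,q}$ | $\int_0^1m^{(q-1)/p}\,dr<\infty$ | $0<\alpha<n-1$ |
| Lipschitz arcs approach the infimum | $\int_0^1m\,dr<\infty$ | $0<\alpha<n$ |
| $W^{1,q}$ arcs approach the infimum | $\int_0^1m^{1-1/q}\,dr<\infty$ | $0<\alpha<n$ |

The last two lines remain true for Borel, nonconvex and nonautonomous Lagrangians that are just comparable with $|v|^p+V(y)$. We consider only attractive potentials, and we impose no velocity constraints or closed state constraints.

The closest earlier results come from celestial mechanics. Marchal [11] discovered that collisions can be excluded from minimizers of the $N$-body action by averaging over a family of variations. Complete proofs and extensions are due to Chenciner [12], Ferrario and Terracini [13], and Barutello, Ferrario and Terracini [14]. For recent developments see [15,16]. These works deal with finitely many bodies, or with potentials that are smooth outside a closed cone. The usual scheme is to isolate a collision and then study its asymptotics, which is not available for a general measure. For a self-gravitating fluid, where the density is itself an unknown of the minimization, interior bounds were obtained by Loeper [17]. To our knowledge, neither (1.2) nor the criteria above were known for prescribed general masses.

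The idea of averaging is Marchal's, and our variations have the form used in [12]. We average with respect to a law with heavy tails, taken from the conformal identity behind the sharp Hardy–Littlewood–Sobolev inequality [18], and we use the outcome as an estimate at all scales. Combined with the DBR condition, it yields an inequality that can be iterated in the manner of [19]. For the approximation results we use a randomized form of the Lipschitz truncation of [20].

Section 2 contains the assumptions, and Section 3 the averaging inequality. Section 4 is the core of the paper: it begins with interior regularity for time dependent masses and then proves (1.2). The Lavrentiev phenomenon is treated in Section 5, which is independent of Section 4 except for the final corollary and examples.

## 2. Notation and assumptions

### 2.1. Notation

We use the following conventions.

- $B_r(y)$ is the closed ball of $\mathbb R^n$ of center $y$ and radius $r$, and $B_r=B_r(0)$. The Lebesgue measure of a set $E$ is $|E|$.
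- $T=b-a$, and $q'$ is the conjugate exponent of $q$, with $\infty'=1$.
- For a Borel function $V:[a,b]\times\mathbb R^n\to[0,+\infty]$ we set
$$M(s,y,r)=\frac1{|B_r|}\int_{B_r(y)}V(s,x)\,dx\quad(r>0),\qquad M(s,y,0)=V(s,y).$$
- If $V$ does not depend on $s$ we omit this variable, and put $m(r)=M(y_a,r)+M(y_b,r)$.
- In Sections 2–4, $c$ and $C$ are positive constants that depend only on $n,\alpha,p,\beta,\lambda$ below. We write $f\simeq g$ for $cg\le f\le Cg$.

An arc $y\in W^{1,1}([a,b];\mathbb R^n)$ is *admissible* if $y(a)=y_a$ and $y(b)=y_b$. A *minimizer* is an admissible arc of finite energy that minimizes $F$ among the admissible arcs.

### 2.2. Basic assumptions

**Basic Assumptions.** In Sections 2–4, $\Lambda(s,y,v)=L(v)+V(s,y)$, where:

**(A1)** $L:\mathbb R^n\to\mathbb R$ is strictly convex and of class $C^1$. There are $p>1$, $\lambda\ge1$ and $0<\beta\le\min\{1,p-1\}$ such that, for all $v,w$,

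$$\lambda^{-1}|v|^p\le L(v)\le\lambda|v|^p,\qquad|\nabla L(v)-\nabla L(w)|\le\lambda|v-w|^\beta(|v|+|w|)^{p-1-\beta}.$$

**(A2)** $0<\alpha<n$ and

$$V(s,y)=\int_{\mathbb R^n}|y-x|^{-\alpha}\,d\mu_s(x),$$

where each $\mu_s$ is a positive Radon measure and $s\mapsto\mu_s(E)$ is Borel for every Borel set $E$.

We say that $\Lambda$ is *autonomous* if $\mu_s=\mu$ does not depend on $s$.

**Remark 2.1.**

1. By Fatou's lemma, $V(s,\cdot)$ is lower semicontinuous. The direct method therefore gives a minimizer whenever $\inf F<+\infty$.
2. Let $n\ge3$ and $\alpha=n-2$. By the Riesz representation theorem [21, Chapter I], (A2) covers every nonnegative superharmonic function on $\mathbb R^n$, up to an additive constant.

We record some consequences of (A1). Put $H(v)=v\cdot\nabla L(v)-L(v)$. Then

$$|\nabla L(v)|\simeq|v|^{p-1},\qquad H(v)\simeq|v|^p.\tag{2.1}$$

The upper bounds follow from (A1), since $\nabla L(0)=0$. For the lower ones, convexity gives $v\cdot\nabla L(v)\ge L(v)$ and

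$$(1-\theta)H(v)\ge\theta L(v)-L(\theta v)\qquad(0<\theta<1).$$

It is then enough to choose $\theta$ with $\lambda^2\theta^{p-1}=1/2$.

Integrating $(\nabla L(v+t\xi)-\nabla L(v-t\xi))\cdot\xi$ over $t\in[0,1]$, we also get

$$\tfrac12L(v+\xi)+\tfrac12L(v-\xi)-L(v)\le C|\xi|^{1+\beta}(|v|+|\xi|)^{p-1-\beta}.\tag{2.2}$$

Finally, $\nabla L$ is a homeomorphism of $\mathbb R^n$, because $L$ is $C^1$, strictly convex and superlinear.

### 2.3. The DBR type subgradient

At a point of the effective domain, the DBR type subgradient of [9, Definition 2.4] equals $V(s,y)-H(v)$. The next statement is classical (see [4,6] for much more general versions). We recall the proof to show that it needs no boundedness of $V$.

**Proposition 2.2 (The DBR constant).** *Let $\Lambda$ be autonomous and let $y_*$ be a minimizer. There is $P\in\mathbb R$ such that*

$$V(y_*(s))-H(y_*'(s))=P\quad\text{for a.e. }s\in[a,b].\tag{2.3}$$

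*Moreover $|P|\le CF(y_*)/T$.*

**Proof.** Let $\xi\in L^\infty([a,b])$ have zero mean, and let $\varphi(s)=a+\int_a^s(1+\varepsilon\xi)$. For small $|\varepsilon|$ the arc $y_*\circ\varphi^{-1}$ is admissible, with energy

$$\int_a^b\Big[L\Big(\frac{y_*'}{1+\varepsilon\xi}\Big)+V(y_*)\Big](1+\varepsilon\xi)\,ds.$$

By (2.1) we may differentiate at $\varepsilon=0$, and we obtain $\int_a^b(V(y_*)-H(y_*'))\xi\,ds=0$. This proves (2.3). The last claim follows by integrating $|P|\le C\Lambda(y_*,y_*')$. □

## 3. Averaged variations

### 3.1. Means of a potential

For $h\ge0$ we set

$$V_h(s,y)=\int\frac{d\mu_s(x)}{(|y-x|^2+h^2)^{\alpha/2}},\qquad G(s,y)=\int\frac{d\mu_s(x)}{|y-x|^{\alpha+1}}.$$

Thus $V_0=V$, and $V_h$ is nonincreasing in $h$. The function $\alpha G$ is the total intensity of the attraction, with no cancellation between directions.

Let $\gamma$ be the probability density on $\mathbb R^n$ proportional to $(1+|z|^2)^{\alpha/2-n}$. It is even, and

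$$\int|z|^\kappa\gamma(z)\,dz<+\infty\qquad\text{for }0\le\kappa<n-\alpha.\tag{3.1}$$

**Lemma 3.1.** *Assume (A2). For every $s$ the following hold.*

*(i) $M(s,y,h)\simeq V_h(s,y)$ for all $y$ and all $h\ge0$.*

*(ii) If $|y-\tilde y|\le R$ and $0<h\le R$, then*

$$c\,V_R(s,\tilde y)\le V_h(s,y)\le C(R/h)^\alpha V_R(s,\tilde y).$$

*The first inequality also holds for $h=0$.*

*(iii) $V_h(s,y)=\int V(s,y+hz)\gamma(z)\,dz$.*

*(iv) If $V(s,y)<+\infty$, then*

$$\int_0^\infty\big(V(s,y)-V_h(s,y)\big)\frac{dh}{h^2}=c_\alpha G(s,y),\qquad\text{with }0<c_\alpha<+\infty.$$

**Proof.** By Tonelli's theorem it is enough to consider a unit mass at a point $x$.

(i) Let $h>0$. The mean of $|\cdot-x|^{-\alpha}$ on $B_h(y)$ is comparable with $|y-x|^{-\alpha}$ if $|y-x|\ge2h$. Otherwise it is comparable with $h^{-\alpha}$, since $\alpha<n$.

(ii) We have

$$|y-x|^2+h^2\le3(|\tilde y-x|^2+R^2),\qquad|\tilde y-x|^2+R^2\le3(R/h)^2(|y-x|^2+h^2).$$

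(iii) This identity is known [18], and the proof is short. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Let $S:\mathbb R^n\to\mathbb S^n\setminus\{\omega_\infty\}$ be the inverse stereographic projection. Its Jacobian is $2^n\langle z\rangle^{-2n}$, and

$$|S\xi-Sz|=\frac{2|\xi-z|}{\langle\xi\rangle\langle z\rangle},\qquad|\omega_\infty-Sz|=\frac2{\langle z\rangle}.$$

The integral $\int_{\mathbb S^n}|\omega_0-\omega|^{-\alpha}d\omega$ does not depend on $\omega_0\in\mathbb S^n$. Comparing its values at $\omega_0=S\xi$ and at $\omega_0=\omega_\infty$ gives

$$\int|\xi-z|^{-\alpha}\gamma(z)\,dz=\langle\xi\rangle^{-\alpha}.$$

For $h>0$, take $\xi=(x-y)/h$. The case $h=0$ is trivial.

(iv) The substitution $h=|y-x|u$ gives the claim, with $c_\alpha=\int_0^\infty\big(1-(1+u^2)^{-\alpha/2}\big)u^{-2}\,du$. □

### 3.2. The averaging inequality

When $\alpha<n-1$ we fix the exponent

$$\kappa=\min\Big\{1+\beta,\ \frac{1+n-\alpha}2\Big\},\qquad\text{so that}\quad1<\kappa<n-\alpha.$$

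The possibility of taking $\kappa>1$ in (3.1) is the only reason for the restriction on $\alpha$.

**Proposition 3.2 (Averaging inequality).** *Assume (A1), (A2) and $\alpha<n-1$. Let $y_*$ be a minimizer and $J\subseteq[a,b]$ a closed interval. Let $\phi\in W^{1,p}(J)$ be nonnegative and vanish at the ends of $J$. Then, for all $r>0$,*

$$\int_J\big(V-V_{r\phi(s)}\big)(s,y_*(s))\,ds\le Cr^\kappa E,\qquad E:=\int_J\big(\Lambda(s,y_*,y_*')+|\phi'|^p\big)\,ds.\tag{3.2}$$

*The integrand on the left is nonnegative.*

**Proof.** We claim that, for every $z\in\mathbb R^n$,

$$\int_JV(s,y_*)\,ds\le\frac12\int_J\big[V(s,y_*+\phi z)+V(s,y_*-\phi z)\big]ds+C|z|^\kappa E.\tag{3.3}$$

If $|z|\ge1$ this is obvious, because $V\ge0$ and the left-hand side is at most $E$.

If $|z|<1$, we compare $y_*$ with the two arcs that equal $y_*\pm\phi z$ on $J$ and $y_*$ elsewhere, and take the mean of the two inequalities. By (2.2), the kinetic terms contribute at most

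$$C|z|^{1+\beta}\int_J(|y_*'|+|\phi'|)^p\,ds\le C|z|^\kappa E.$$

This proves (3.3).

Now replace $z$ by $rz$ in (3.3) and integrate against $\gamma(z)\,dz$. Lemma 3.1(iii) and (3.1) give (3.2). □

## 4. Regularity of minimizers

### 4.1. Interior regularity for time dependent masses

The next theorem requires no continuity of $\Lambda$ in time. In particular, Condition (S$^+$) of [9] is not assumed.

**Theorem 4.1 (Interior regularity).** *Assume (A1), (A2) and $\alpha<n-1$, and let $y_*$ be a minimizer. Then:*

*(i) The function $s\mapsto G(s,y_*(s))$ is locally integrable on $]a,b[$.*

*(ii) The arc $y_*$ is of class $C^1$ on $]a,b[$, the function $\nabla L(y_*')$ is locally absolutely continuous there, and*

$$\frac d{ds}\nabla L(y_*'(s))=-\alpha\int\frac{y_*(s)-x}{|y_*(s)-x|^{\alpha+2}}\,d\mu_s(x)\quad\text{a.e.}\tag{4.1}$$

*(iii) Whenever $t>0$ and $[s_0-t,s_0+t]\subseteq[a,b]$,*

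$$|y_*'(s_0)|^p\le\frac Ct\int_{s_0-t}^{s_0+t}\Lambda(s,y_*,y_*')\,ds.\tag{4.2}$$

**Proof.** (i) Let $J=[s_0-t,s_0+t]\subseteq[a,b]$, let $J'=[s_0-t/2,s_0+t/2]$, and put $e=\int_J\Lambda(s,y_*,y_*')\,ds$. We show that

$$\int_{J'}G(s,y_*(s))\,ds\le C(e/t)^{1/p'}.\tag{4.3}$$

If $e=0$, then $\mu_s=0$ for a.e. $s\in J$ and there is nothing to prove. Otherwise set $R=t^{1/p'}e^{1/p}$. Let $\phi$ equal $R$ on $J'$, vanish at the ends of $J$, and be affine in between. Then $\int_J|\phi'|^p=2^pe$. Proposition 3.2 with $r=h/R$ gives

$$\int_{J'}(V-V_h)(s,y_*(s))\,ds\le Ce\,(h/R)^\kappa\qquad(h>0).$$

The left-hand side is also at most $e$. Hence, by Lemma 3.1(iv) and since $\kappa>1$,

$$c_\alpha\int_{J'}G(s,y_*)\,ds\le Ce\int_0^R\Big(\frac hR\Big)^\kappa\frac{dh}{h^2}+e\int_R^\infty\frac{dh}{h^2}\le C\,\frac eR.$$

This is (4.3).

(ii) An individual variation of $y_*$ may have infinite energy, so we average once more. Let $\eta\in C_c^\infty(]a,b[;\mathbb R^n)$, and put $\eta_z=\eta+|\eta|z$ for $z\in B_1$. Let $K(\xi)=|\xi|^{-\alpha}$. For $\xi\ne0$ and $\varepsilon>0$ define

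$$D_\varepsilon(s,\xi)=\frac1{\varepsilon|B_1|}\int_{B_1}\big[K(\xi+\varepsilon\eta_z(s))-K(\xi)\big]dz.$$

Clearly $D_\varepsilon(s,\xi)\to\nabla K(\xi)\cdot\eta(s)$ as $\varepsilon\to0$. We claim that

$$|D_\varepsilon(s,\xi)|\le C|\eta(s)|\,|\xi|^{-\alpha-1}.\tag{4.4}$$

If $|\xi|\ge4\varepsilon|\eta(s)|$, this follows from the mean value theorem. Otherwise, the mean of $K$ on any ball of radius $\varepsilon|\eta(s)|$ is at most $C(\varepsilon|\eta(s)|)^{-\alpha}\le C|\xi|^{-\alpha}$. Thus $|D_\varepsilon|\le C|\xi|^{-\alpha}/\varepsilon$, and (4.4) follows because $1/\varepsilon<4|\eta(s)|/|\xi|$.

For a.e. $s$ we have $V(s,y_*(s))<+\infty$, so $\mu_s$ has no atom at $y_*(s)$. Taking the mean over $z\in B_1$ of the inequality $F(y_*+\varepsilon\eta_z)\ge F(y_*)$, we get

$$0\le\frac1{|B_1|}\int_{B_1}\int_a^b\frac{L(y_*'+\varepsilon\eta_z')-L(y_*')}\varepsilon\,ds\,dz+\int_a^b\int D_\varepsilon(s,y_*(s)-x)\,d\mu_s(x)\,ds.$$

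Dominated convergence applies to the first term by (2.1), and to the second by (4.4) and (i). The mean of $\eta_z'$ over $z$ is $\eta'$, so

$$0\le\int_a^b\Big[\nabla L(y_*')\cdot\eta'+\eta\cdot\int\nabla K(y_*(s)-x)\,d\mu_s(x)\Big]ds.$$

Replacing $\eta$ by $-\eta$ gives equality. Thus $\nabla L(y_*')$ coincides a.e. with a locally absolutely continuous function that satisfies (4.1). Since $\nabla L$ is a homeomorphism, $y_*$ is $C^1$ on $]a,b[$.

(iii) By (4.1), (4.3), (2.1) and Hölder's inequality,

$$|\nabla L(y_*'(s_0))|\le\frac1t\int_{J'}|\nabla L(y_*')|\,ds+\alpha\int_{J'}G(s,y_*)\,ds\le C(e/t)^{1/p'}.$$

The conclusion follows from (2.1). □

### 4.2. Boundedness of the potential along minimizers

We now come to the main result. Recall that

$$\Phi(y)=M(y_a,|y-y_a|)+M(y_b,|y-y_b|).$$

**Theorem 4.2 (Harnack inequality along minimizers).** *Assume (A1), (A2) and $\alpha<n-1$, and let $\Lambda$ be autonomous. Let $y_*$ be a minimizer, with DBR constant $P$. Then:*

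*(i) The function $V\circ y_*$ is finite and locally absolutely continuous on $]a,b[$, and (2.3) holds at every point of $]a,b[$.*

*(ii) For every $s\in\,]a,b[$,*

$$c\,\Phi(y_*(s))\le V(y_*(s))\le C\big(\Phi(y_*(s))+|P|\big).$$

*(iii) For $1\le q<\infty$, the arc $y_*$ belongs to $W^{1,q}([a,b];\mathbb R^n)$ if and only if*

$$\int_0^1m(r)^{(q-1)/p}\,dr<+\infty.$$

**Proof.** If $\mu=0$, then $y_*$ is affine and the claims are trivial. We assume $\mu\ne0$, so that $V>0$ everywhere.

*Step 1: proof of (i).* Let $I\subset\,]a,b[$ be a nondegenerate compact interval. By Theorem 4.1(i),

$$\int_I|y_*(s)-x|^{-\alpha-1}ds<+\infty\qquad\text{for }\mu\text{-a.e. }x.$$

Since $y_*$ is Lipschitz on $I$, such a point $x$ does not belong to $y_*(I)$. For $s_1<s_2$ in $I$ we thus have

$$\big||y_*(s_2)-x|^{-\alpha}-|y_*(s_1)-x|^{-\alpha}\big|\le\alpha\max_I|y_*'|\int_{s_1}^{s_2}|y_*(s)-x|^{-\alpha-1}ds.$$

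We integrate with respect to $\mu$, recalling that $V\circ y_*$ is finite a.e. It follows that $V\circ y_*$ is finite everywhere on $I$, and absolutely continuous there. Both terms of (2.3) are now continuous, so (2.3) holds at every interior point.

*Step 2: an intrinsic parameter.* Set

$$w=\big(|y_*'|^p+V(y_*)+|P|\big)^{1/p},\qquad\tau(s)=\int_a^sw.$$

The function $w$ is positive and continuous on $]a,b[$, and belongs to $L^p([a,b])$. By (2.1) and (2.3),

$$w^p\simeq V(y_*)+|P|\simeq|y_*'|^p+|P|.\tag{4.5}$$

Moreover $\Lambda(y_*,y_*')\le\lambda w^p$, and $|y_*(s)-y_*(s')|\le|\tau(s)-\tau(s')|$.

Fix $s_0\in\,]a,b[$ and put

$$R=\min\{\tau(s_0),\ \tau(b)-\tau(s_0)\},\qquad N=V_R(y_*(s_0))+|P|\in\,]0,+\infty[.$$

Our goal is the estimate

$$w(s_0)^p\le CN.\tag{4.6}$$

For $0<\rho\le R$ let

$$J_\rho=\{s:|\tau(s)-\tau(s_0)|\le\rho\},\qquad e(\rho)=\int_{J_\rho}w^p\,ds.$$

On $J_R$ we have $|y_*(s)-y_*(s_0)|\le R$. Hence $w^p\ge cN$ there, by Lemma 3.1(ii). Since $\int_{J_R}w=2R$, we get

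$$|J_R|\le CRN^{-1/p}.\tag{4.7}$$

*Step 3: an energy estimate.* Let $0<\rho<\rho'\le R$ and $0<r\le1$. We apply Proposition 3.2 on $J_{\rho'}$ with

$$\phi(s)=\rho'-|\tau(s)-\tau(s_0)|.$$

Since $|\phi'|=w$ a.e., the quantity $E$ in (3.2) is at most $Ce(\rho')$. On $J_\rho$ we have $\phi\ge\rho'-\rho$. Therefore

$$\int_{J_\rho}V(y_*)\,ds\le\int_{J_\rho}V_{r(\rho'-\rho)}(y_*)\,ds+Cr^\kappa e(\rho').$$

By Lemma 3.1(ii), the integrand on the right is at most $C\big(R/(r(\rho'-\rho))\big)^\alpha N$. Using (4.5) and (4.7), we obtain

$$e(\rho)\le C\Big(\frac R{r(\rho'-\rho)}\Big)^\alpha RN^{1/p'}+Cr^\kappa e(\rho').$$

Fix $r$, depending only on the structural constants, so that the last coefficient is at most $2^{-\alpha-1}$. With $\rho_j=R(1-2^{-j})$ for $j\ge1$, this gives

$$e(\rho_j)\le C\,2^{j\alpha}RN^{1/p'}+2^{-\alpha-1}e(\rho_{j+1}).$$

The sequence $e(\rho_j)$ is bounded by $e(R)<+\infty$. Iteration therefore yields

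$$e(R/2)\le CRN^{1/p'}\sum_{j\ge1}2^{j\alpha}\,2^{-(\alpha+1)(j-1)}\le CRN^{1/p'}.\tag{4.8}$$

*Step 4: proof of (4.6).* Write $J_{R/2}=[s_0-t_-,s_0+t_+]$, and let $t=\min\{t_-,t_+\}$. The integral of $w$ on each side of $s_0$ equals $R/2$. By Hölder's inequality,

$$R/2\le e(R/2)^{1/p}\,t^{1/p'}.$$

Together with (4.8), this gives $t\ge cRN^{-1/p}$. Then (4.2) implies

$$|y_*'(s_0)|^p\le\frac{C\,e(R/2)}t\le CN,$$

and (4.6) follows from (4.5).

*Step 5: proof of (ii) and (iii).* Suppose that $\tau(s)\le\tau(b)/2$. For $s_0=s$ we then have $R=\tau(s)\ge|y_*(s)-y_a|$. Lemma 3.1(ii) gives

$$V_R(y_*(s))\le CV_R(y_a),\qquad V(y_*(s))\ge cV_R(y_a).$$

Thus, by (4.6),

$$w(s)^p\simeq V_{\tau(s)}(y_a)+|P|.\tag{4.9}$$

When $\tau(s)\ge\tau(b)/2$, the same holds with $y_b$ and $\tau(b)-\tau(s)$ in place of $y_a$ and $\tau(s)$.

Since $V_h$ is nonincreasing in $h$, Lemma 3.1(i) shows that

$$V_{\tau(s)}(y_a)\le CM(y_a,|y_*(s)-y_a|).$$

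This and its analogue at $y_b$ give the upper bound in (ii). The lower bound $c\,\Phi\le V$ holds on all of $\mathbb R^n$, by Lemma 3.1(i) and (ii).

Finally, (4.5) shows that $y_*'\in L^q$ if and only if $w\in L^q$. By (4.9) and the change of variable $r=\tau(s)$, the integral of $w^q$ on $\{\tau\le\tau(b)/2\}$ is finite if and only if

$$\int_0^{\tau(b)/2}\big(V_r(y_a)+|P|\big)^{(q-1)/p}\,dr<+\infty.$$

The other half of the arc is treated in the same way. By Lemma 3.1(i), and since $m$ is bounded on compact subsets of $]0,+\infty[$, this proves (iii). □

**Corollary 4.3 (Lipschitz regularity).** *Under the assumptions of Theorem 4.2,*

$$\sup_{a<s<b}\Lambda(y_*(s),y_*'(s))\simeq\Theta:=V(y_a)+V(y_b)+\frac{|y_b-y_a|^p}{T^p},$$

*where both sides may be infinite. The minimizer $y_*$ is Lipschitz on $[a,b]$ if and only if $V(y_a)$ and $V(y_b)$ are finite.*

**Proof.** The supremum is at least $V(y_a)$ and $V(y_b)$, by lower semicontinuity. It is also at least $\lambda^{-1}|y_b-y_a|^p/T^p$. This gives the lower bound.

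For the upper bound, assume that $\Theta<+\infty$. Let $\ell$ be the affine admissible arc and set

$$\phi(s)=\frac{|y_b-y_a|}T\min\{s-a,b-s\}.$$

The point $\ell(s)$ is at distance $\phi(s)$ from one of the endpoints. By Lemma 3.1,

$$M(\ell(s),\phi(s))\le C(V(y_a)+V(y_b)).$$

Hence the mean of $F(\ell+\phi z)$ over $z\in B_1$ is at most $CT\Theta$. It follows that $F(y_*)\le CT\Theta$, and $|P|\le C\Theta$ by Proposition 2.2. Lemma 3.1(i) also gives $\Phi\le C\Theta$ everywhere. Theorem 4.2(ii) and (4.5) now yield $\Lambda(y_*,y_*')\le C\Theta$.

In particular $y_*$ is Lipschitz if $\Theta<+\infty$. Conversely, if $y_*$ is Lipschitz, then $V\circ y_*$ is bounded on $]a,b[$ by (2.3), and so $\Theta<+\infty$. □

**Remark 4.4.**

1. When $V(y_a)+V(y_b)<+\infty$, Corollary 4.3 shows that the boundedness hypothesis of [9, Theorem 4.3(i)] is automatically satisfied for $\mathcal K=y_*([a,b])$, although it may fail on every ball.
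2. At a singular endpoint, (4.9) determines the order of growth of the speed. For a point mass at $y_a$, with $\alpha=1$, $p=2$ and $n\ge3$, it gives the familiar rate $|y_*'(s)|\asymp(s-a)^{-1/3}$.
3. Theorem 4.1(i)–(ii) and Theorem 4.2(i) extend to strong local minimizers, and hence to minimizers under an open state constraint. Indeed, on a subinterval $J$, a competitor whose energy does not exceed that of $y_*$ stays within $2|J|^{1/p'}(\lambda F(y_*))^{1/p}$ of $y_*$. So $y_*$ is a global minimizer on all short subintervals.

### 4.3. Sharpness of the exponent

**Example 4.5.** Let $\alpha\in[n-1,n[$ with $\alpha>0$, and let $L$ satisfy (A1). We construct an autonomous problem with $V(y_a)+V(y_b)<+\infty$ for which every minimizer meets $\{V=+\infty\}$ and fails to be locally Lipschitz in the interior.

Let $D$ be the closed unit disc of the hyperplane $\{y_1=0\}$. Let $\mu$ be $\varepsilon$ times the $(n-1)$-dimensional measure on $D$. Since $\alpha\ge n-1$, the potential is infinite on $D$; it is finite elsewhere. Take

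$$[a,b]=[-1,1],\qquad y_a=-\delta e_1,\qquad y_b=\delta e_1.$$

The affine arc has energy at most

$$2\lambda\delta^p+\frac\varepsilon\delta\int_{\{|y_1|\le\delta,\ |y-y_1e_1|\le1\}}|y|^{-\alpha}\,dy.$$

The integral is finite, because $\alpha<n$. Choosing first $\delta$ and then $\varepsilon$ small, we make this energy less than $2/\lambda$.

An admissible arc that meets the hyperplane outside $D$ has length at least $2$, and hence energy at least $2/\lambda$. Thus minimizers exist, and each of them meets $D$ at some interior time $s_0$. By lower semicontinuity, $V(y_*(s))\to+\infty$ as $s\to s_0$. By (2.3), $y_*'$ is not essentially bounded near $s_0$.

In particular, the Newtonian kernel $|y|^{-1}$ is covered by Theorem 4.2 for $n\ge3$, whereas the conclusion is false for it in the plane.

## 5. Occurrence and non-occurrence of the Lavrentiev phenomenon

### 5.1. Approximation in energy

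In this section the Basic Assumptions are replaced by a much weaker condition.

**Condition (M).** The functions $\Lambda:[a,b]\times\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ and $V:[a,b]\times\mathbb R^n\to[0,+\infty]$ are Borel. There are $p>1$ and $\lambda,C_0\ge1$ such that, for all $s,y,v$ and all $r>0$,

$$\lambda^{-1}\big(|v|^p+V(s,y)\big)\le\Lambda(s,y,v)\le\lambda\big(1+|v|^p+V(s,y)\big),\qquad M(s,y,r)\le C_0V(s,y).$$

The last inequality is Muckenhoupt's condition $A_1$ [22], required at every point. By Lemma 3.1(i), the Basic Assumptions imply (M) for every $0<\alpha<n$. No continuity or convexity of $\Lambda$ is involved.

If $|x-y|\le kr$, then $B_r(y)\subseteq B_{(k+1)r}(x)$. Hence

$$M(s,y,r)\le(k+1)^nC_0V(s,x)\qquad\text{whenever }|x-y|\le kr.\tag{5.1}$$

Taking the mean in $x$, we deduce

$$M(s,y,r)\le(k+2)^nC_0M(s,\tilde y,r)\qquad\text{whenever }|\tilde y-y|\le kr.\tag{5.2}$$

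**Proposition 5.1.** *Assume (M), and let $p\le q\le\infty$. Suppose that some admissible arc $\bar y\in W^{1,q}$ has finite energy. Then, for every admissible $y$ with $F(y)<+\infty$, there are admissible arcs $y_k\in W^{1,q}$ such that:*

1. *$|\{s:y_k(s)\ne y(s)\}|\to0$;*
2. *$y_k\to y$ in $W^{1,p}$;*
3. *$F(y_k)\to F(y)$.*

**Proof.** Extend $g=|y'|^p$ by zero outside $[a,b]$, and let $g^*$ be its uncentered maximal function. Set

$$E_k=\{s\in[a,b]:g^*(s)\le k^p\},\qquad U_k=[a,b]\setminus E_k.$$

The set $E_k$ is closed. The weak type inequality gives

$$k^p|U_k|\le4\int_{\{g>k^p/2\}}g\,ds\to0.\tag{5.3}$$

We take $k$ so large that $E_k\ne\emptyset$. By Hölder's inequality,

$$|y(s')-y(s)|\le k|s'-s|\qquad\text{for all }s\in E_k,\ s'\in[a,b].\tag{5.4}$$

Let $\ell_k$ equal $y$ on $E_k\cup\{a,b\}$ and be affine on each complementary interval. Each of these intervals has an end in $E_k$. Thus (5.4) shows that $\ell_k$ is $k$-Lipschitz and that

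$$|\ell_k(s)-y(s)|\le2k\operatorname{dist}(s,E_k).$$

Define

$$\phi_k(s)=\min\Big\{k\operatorname{dist}(s,E_k),\ \int_a^s(k+|\bar y'|),\ \int_s^b(k+|\bar y'|)\Big\}.$$

This function vanishes on $E_k\cup\{a,b\}$, and $|\phi_k'|\le k+|\bar y'|$ a.e.

If the minimum is given by the first entry, then $|\ell_k(s)-y(s)|\le2\phi_k(s)$. If it is given by the second, then

$$|\ell_k(s)-\bar y(s)|\le|\ell_k(s)-y_a|+|\bar y(s)-y_a|\le\phi_k(s),$$

and the third case is symmetric. In all cases (5.1) gives

$$M(s,\ell_k(s),\phi_k(s))\le3^nC_0\big(V(s,y(s))+V(s,\bar y(s))\big).$$

The left-hand side is the mean of $V(s,\ell_k(s)+\phi_k(s)z)$ over $z\in B_1$. By Tonelli's theorem there is $z_k\in B_1$ such that $y_k=\ell_k+\phi_kz_k$ satisfies

$$\int_{U_k}V(s,y_k)\,ds\le3^nC_0\int_{U_k}\big(V(s,y)+V(s,\bar y)\big)ds\to0.$$

The arc $y_k$ is admissible, and $|y_k'|\le2k+|\bar y'|$, so $y_k\in W^{1,q}$. By (5.3), $\int_{U_k}|y_k'|^p\,ds\to0$. Consequently

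$$\int_{U_k}\Lambda(s,y_k,y_k')\,ds\to0.$$

On $E_k$ we have $y_k=y$, and $y_k'=y'$ a.e. Since $|U_k|\to0$, the three claims follow. □

### 5.2. An integral test

**Theorem 5.2 (Characterization of the Lavrentiev phenomenon).** *Assume (M), and consider either of the following cases.*

*(a) The exponent is $q=\infty$, and*

$$\mathcal I=\int_a^b\big[M(s,y_a,s-a)+M(s,y_b,b-s)\big]ds.$$

*(b) The function $V$ does not depend on $s$, the exponent satisfies $p\le q\le\infty$, and*

$$\mathcal I=\int_0^1m(r)^{1/q'}\,dr.$$

*If $\mathcal I<+\infty$, then $\inf F<+\infty$, and every admissible arc of finite energy can be approximated by arcs of $W^{1,q}$ as in Proposition 5.1. If $\mathcal I=+\infty$, then every admissible arc of $W^{1,q}$ has infinite energy.*

In particular, when $\inf F<+\infty$, the Lavrentiev phenomenon between $W^{1,1}$ and $W^{1,q}$ occurs if and only if $\mathcal I=+\infty$. In case (b), the choice $q=p$ characterizes the finiteness of $\inf F$.

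**Proof.** By Proposition 5.1, it is enough to show that $\mathcal I<+\infty$ if and only if some admissible arc of $W^{1,q}$ has finite energy. Let $\ell$ be the affine admissible arc, and put $d(s)=\min\{s-a,b-s\}$.

(a) Let $y$ be admissible and $k$-Lipschitz. By (5.1), both $M(s,y_a,s-a)$ and $M(s,y_b,b-s)$ are at most $(k+1)^nC_0V(s,y(s))$. So $F(y)<+\infty$ implies $\mathcal I<+\infty$.

Conversely, by (5.2), $M(s,\ell(s),d(s))$ is bounded by a multiple of the integrand of $\mathcal I$. If $\mathcal I<+\infty$, then $F(\ell+dz)$ is finite for a.e. $z\in B_1$.

(b) We may assume that $V$ is not identically $+\infty$, since otherwise $\mathcal I$ and all energies are infinite. Then (5.1) shows that $V$ is locally integrable, so $m$ is finite and continuous on $]0,+\infty[$. It also shows that $m$ is bounded on $[1,+\infty[$.

Let $y\in W^{1,q}$ be admissible, with finite energy. If $y$ is constant, then $V(y_a)=V(y_b)<+\infty$ and $m$ is bounded. Otherwise the absolutely continuous function $\varrho(s)=|y(s)-y_a|$ takes all the values in some interval $[0,R]$ with $R>0$. The area formula, (5.1) and Hölder's inequality give

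$$\int_0^RM(y_a,r)^{1/q'}dr\le\int_a^bM(y_a,\varrho)^{1/q'}|\varrho'|\,ds\le\|y'\|_{L^q}\Big(2^nC_0\int_a^bV(y)\,ds\Big)^{1/q'}.$$

The same argument applies at $y_b$. Hence $\mathcal I<+\infty$.

Conversely, suppose that $\mathcal I<+\infty$. Define $r(t)$ for $t\ge0$ by

$$t=\int_0^{r(t)}(1+m(u))^{-1/q}\,du,$$

with $1/q=0$ if $q=\infty$. Then $r'=(1+m(r))^{1/q}\ge1$ for $t>0$. Put $\phi(s)=r(d(s))$, so that $\phi\ge d$ and $\phi(a)=\phi(b)=0$. A change of variable gives

$$\int_a^b(1+m(\phi))\,ds=2\int_0^{r(T/2)}(1+m(u))^{1/q'}du<+\infty.$$

If $q<\infty$ then $|\phi'|^q=1+m(\phi)$, while if $q=\infty$ then $|\phi'|=1$. In both cases $\phi\in W^{1,q}$.

The distance from $\ell(s)$ to one of the endpoints is at most $\phi(s)|y_b-y_a|/T$. By (5.2), $M(\ell(s),\phi(s))$ is bounded by a multiple of $m(\phi(s))$. Thus $F(\ell+\phi z)<+\infty$ for a.e. $z\in B_1$. □

For Newtonian gravitation the results take an explicit form.

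**Corollary 5.3 (The Newtonian case).** *Let $\mu$ be a finite positive measure on $\mathbb R^3$, and let*

$$\Lambda(y,v)=\frac12|v|^2+\int\frac{d\mu(x)}{|y-x|}.$$

*For all endpoints $y_a,y_b$, minimizers exist. They are $C^1$ on $]a,b[$, where they solve Newton's equation a.e. and avoid $\{V=+\infty\}$. They belong to $W^{1,q}$ for every $q<3$. Moreover:*

1. *The minimizers are Lipschitz if and only if*
$$\int\Big(\frac1{|x-y_a|}+\frac1{|x-y_b|}\Big)d\mu(x)<+\infty.$$
2. *The infimum over Lipschitz admissible arcs equals $\inf F$ if and only if*
$$\int\Big[\log\Big(1+\frac1{|x-y_a|}\Big)+\log\Big(1+\frac1{|x-y_b|}\Big)\Big]d\mu(x)<+\infty.$$
*Otherwise it equals $+\infty$.*

**Proof.** By Lemma 3.1(i),

$$M(y,r)\simeq\int\frac{d\mu(x)}{r+|x-y|}\le\frac{\mu(\mathbb R^3)}r.$$

Theorem 5.2(b) with $q=2$ gives $\inf F<+\infty$, so minimizers exist. Their regularity and Claim 1 follow from Theorems 4.1 and 4.2 and Corollary 4.3. Claim 2 follows from Theorem 5.2(b) with $q=\infty$, since $\int_0^1(r+d)^{-1}dr=\log(1+1/d)$. □

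**Example 5.4.** We stay in the setting of Corollary 5.3.

1. Let $y_a=0$ and $|y_b|>1/2$, and let $\mu$ be carried by $B_{1/2}$.
   - If its density is $|x|^{-1}$, the minimizers are Lipschitz.
   - If its density is $|x|^{-2}$, no minimizer is Lipschitz, but the Lavrentiev phenomenon does not occur.
   - If its density is $|x|^{-3}(\log|x|)^{-2}$, the phenomenon occurs, although $\mu$ has no atoms.

2. Let $\mu=\sum_j2^{-j}\delta_{x_j}$, where $(x_j)_j$ is dense in $\mathbb R^3$. The set $\{V=+\infty\}$ is a dense $G_\delta$ of measure zero, and $V$ is essentially unbounded on every ball. The effective domain of $\Lambda$ has empty Euclidean interior. It is open for the topology of the $y$-sections of [9, Example 3.9], but Condition (B$^\sigma_\Lambda$) of [9, Definition 5.5] fails as soon as the state constraint has an interior point. Nevertheless, every minimizer avoids $\{V=+\infty\}$ at all interior times. For almost every pair of endpoints, all minimizers are Lipschitz and satisfy the estimate of Corollary 4.3.

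## References

[1] J.M. Ball, V.J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the Euler-Lagrange equation, Arch. Ration. Mech. Anal. 90 (1985) 325–388.

[2] F.H. Clarke, R.B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc. 289 (1985) 73–98.

[3] L. Ambrosio, O. Ascenzi, G. Buttazzo, Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands, J. Math. Anal. Appl. 142 (1989) 301–316.

[4] G. Dal Maso, H. Frankowska, Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton-Jacobi equations, Appl. Math. Optim. 48 (2003) 39–66.

[5] G. Alberti, F. Serra Cassano, Non-occurrence of gap for one-dimensional autonomous functionals, in: Calculus of Variations, Homogenization and Continuum Mechanics (Marseille, 1993), World Scientific, 1994, pp. 1–17.

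[6] P. Bettiol, C. Mariconda, A Du Bois-Reymond convex inclusion for non-autonomous problems of the calculus of variations and regularity of minimizers, Appl. Math. Optim. 83 (2021) 2083–2107.

[7] P. Bettiol, C. Mariconda, Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem, ESAIM Control Optim. Calc. Var. 29 (2023), Article 12.

[8] C. Mariconda, Non-occurrence of gap for one-dimensional non-autonomous functionals, Calc. Var. Partial Differential Equations 62 (2023), Article 55.

[9] P. Bettiol, G. De Marco, C. Mariconda, A useful subdifferential in the Calculus of Variations, Nonlinear Anal. 252 (2025) 113697.

[10] R. Cerf, C. Mariconda, Occurrence of gap for one-dimensional scalar autonomous functionals with one end point condition, Ann. Sc. Norm. Super. Pisa Cl. Sci., doi:10.2422/2036-2145.202209_007.

[11] C. Marchal, How the method of minimization of action avoids singularities, Celestial Mech. Dynam. Astronom. 83 (2002) 325–353.

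[12] A. Chenciner, Action minimizing solutions of the Newtonian $n$-body problem: from homology to symmetry, in: Proceedings of the International Congress of Mathematicians (Beijing, 2002), Vol. III, pp. 279–294.

[13] D.L. Ferrario, S. Terracini, On the existence of collisionless equivariant minimizers for the classical $n$-body problem, Invent. Math. 155 (2004) 305–362.

[14] V. Barutello, D.L. Ferrario, S. Terracini, On the singularities of generalized solutions to $n$-body type problems, Int. Math. Res. Not. (2008), arXiv:math/0701174.

[15] K.-C. Chen, G. Yu, Marchal-type lemmas for the restricted $(N+1)$-body problem with their applications, arXiv:2610.22849 (2026).

[16] R. Assouline, M. Mazzucchelli, Absence of free-time minimizers for $N$-body problems and a splitting theorem, arXiv:2610.00959 (2026).

[17] G. Loeper, The reconstruction problem for the Euler-Poisson system in cosmology, Arch. Ration. Mech. Anal. 179 (2006) 153–216.

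[18] E.H. Lieb, Sharp constants in the Hardy-Littlewood-Sobolev and related inequalities, Ann. of Math. 118 (1983) 349–374.

[19] M. Giaquinta, E. Giusti, On the regularity of the minima of variational integrals, Acta Math. 148 (1982) 31–46.

[20] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Ration. Mech. Anal. 86 (1984) 125–145.

[21] N.S. Landkof, Foundations of Modern Potential Theory, Springer, 1972.

[22] B. Muckenhoupt, Weighted norm inequalities for the Hardy maximal function, Trans. Amer. Math. Soc. 165 (1972) 207–226.
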